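# Compressive Sensing and Orthonormal Systems with Bounded Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random samples are needed to recover $s$-sparse expansions in an orthonormal system of $N$ functions that are bounded only in $L^p$, $2<p<\infty$. Three recovery tasks, which cost nearly the same for bounded systems, turn out to have different sample complexities. We find all three up to constant factors, for all $2\le s\le N/2$, and attain them by convex programs. Once $N\ge s^p$, robust uniform recovery can require order $s^{2+2/(p-2)}$ samples, whatever the algorithm, while order $s^{1+2/(p-2)}\ln N$ suffices for a fixed unknown support. We also show that the sharp order for Legendre polynomials with uniformly distributed samples is $s^2\ln(N/s)$.

**Keywords.** compressive sensing, $\ell_1$-minimization, structured random matrices, unbounded orthonormal systems, heavy tails, Legendre polynomials.

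**AMS classification.** 15B52, 42C05, 60B20, 90C25, 94A20.

## 1 Introduction

A function with only $s$ non-zero coefficients in an orthonormal system $\psi_1,\dots,\psi_N$ can be reconstructed from few random samples if $\|\psi_j\|_\infty\le K$. In this setting, developed in Rauhut's notes [15], it hardly matters what is asked of the reconstruction. One may want a fixed sparse function, all sparse functions at once, or all compressible ones. In each case $\ell_1$-minimization succeeds with $K^2s$ samples, up to logarithmic factors.

Two passages of [15] point beyond boundedness. A remark after Theorem 7.3 suggests estimating the condition number of a single column submatrix from the moments of the $\psi_j$. The list of examples ends with the Legendre polynomials, which are unbounded and are treated by changing the sampling measure. We ask what becomes of the recovery theory when all that is known is $\|\psi_j\|_{L^p}\le K$. *How many samples are needed, and do the three tasks still cost nearly the same?*

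They do not. With
$$\Lambda:=(K^2s)^{p/(p-2)},$$
the following numbers of samples are sufficient for every such system and necessary for some. In each task the reconstruction is required to be robust to noise.

| Vectors to be recovered | Order of the number of samples |
|---|---|
| those on one fixed, unknown support | $m_1=\Lambda\ln(N/s)$ |
| all $s$-sparse vectors | $m_2=\Lambda\min\{(N/s)^{1/(p-1)},\ s\ln N/\ln s\}$ |
| all vectors, up to their $s$-term approximation error | $m_3=\Lambda\min\{(N/s)^{1/(p-1)},\ N^{1/p}\}$ |

There is a transition at $N=s^p$. Below it $m_2=m_3$, and ordinary $\ell_1$-minimization is optimal for both uniform tasks. Above it $m_2\ge\Lambda s>s^2$. Thus the quadratic bottleneck, which in [15, Section 2.5] is a limitation of coherence estimates, returns for every finite $p$ as a limitation of all algorithms. It does not affect nonuniform recovery.

The closest earlier work on heavy-tailed measurements is by Lecué and Mendelson [11], Oliveira [14], van de Geer and Muro [19], and Dirksen, Lecué and Rauhut [6]. Their near-linear bounds rest on a small ball or moment condition for *linear combinations* of the $\psi_j$. With constants independent of $s$, such a condition fails already for the trigonometric system. Our assumption concerns the individual functions only.

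Section 2 states the results and Section 3 collects two probabilistic tools. Sections 4 and 5 prove the upper and lower bounds.

## 2 Random Sampling in Orthonormal Systems with Bounded Moments

### 2.1 Preliminaries and Notation

Throughout, $2<p<\infty$, $K\ge1$ and $2\le s\le N/2$. The complex-valued functions $\psi_1,\dots,\psi_N$ are orthonormal on a probability space $(\mathcal D,\nu)$. Our lower bounds are proved for systems with
$$\|\psi_j\|_{L^p(\nu)}\le K,\qquad j\in[N]. \tag{2.1}$$
Our upper bounds hold under the weaker condition
$$\nu(|\psi_j|>u)\le (K/u)^p,\qquad u>0,\ j\in[N]. \tag{2.2}$$

The points $t_1,\dots,t_m$ are independent with law $\nu$, their empirical measure is $\nu_m$, and $A=(\psi_j(t_\ell))\in\mathbb C^{m\times N}$ is the sampling matrix. For $y\in\mathbb C^m$ put $\|y\|_{(m)}=\|y\|_2/\sqrt m$. We write $\sigma_s(x)_1$ for the $\ell_1$-distance from $x$ to the $s$-sparse vectors, and $x_S$ for $x$ with the entries outside $S$ set to zero.

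The data are $y=Ax+e$, where $e$ is arbitrary subject to $\|e\|_{(m)}\le\eta$. A *decoder* is any measurable map producing a vector $x^\#$ from the sampling points, $y$ and $\eta$. It may depend on the system and on $s$. For $D\ge1$ we consider the guarantees
$$\|x-x^\#\|_2\le D\eta\quad\text{for all $s$-sparse }x, \tag{2.3}$$
$$\|x-x^\#\|_2\le D\Big(\frac{\sigma_s(x)_1}{\sqrt s}+\eta\Big)\quad\text{for all }x\in\mathbb C^N, \tag{2.4}$$
each for all admissible $e$ and $\eta$.

The failure probability is $\varepsilon\in(0,1)$. Constants $C$ depend only on $p$ and $\varepsilon$, and constants $c>0$ only on $p$ and $D$. We set $p_*=p/(p-2)$.

### 2.2 Nonuniform Recovery

Our first decoder distinguishes small, moderate and large entries of $A$. Define
$$\gamma=10^{-6}/p_*,\qquad \kappa=(K^ps/\gamma)^{1/(p-2)},\qquad \mu=(K/\kappa)^p,\qquad n=m\mu,$$
so that
$$\kappa^2\mu=\gamma/s,\qquad n=\gamma^{p_*}m/\Lambda. \tag{2.5}$$
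For $r\ge1$ let $A^{(r)}$ be $A$ with all entries of modulus greater than $r\kappa$ replaced by zero, and put
$$H_j=\frac1{\kappa n}\sum_{\ell=1}^m\big|(A^{(r)}-A^{(1)})_{\ell j}\big|. \tag{2.6}$$
With $r=3s$, let $x^\#$ be the $z$-component of a solution of the convex program
$$\min_{z\in\mathbb C^N,\ f\in\mathbb C^m}\ 2\sum_{j=1}^N(1+H_j)|z_j|+\frac{\|f\|_1}{\kappa n}\quad\text{subject to}\quad\|A^{(r)}z+f-y\|_{(m)}\le\eta. \tag{2.7}$$
Moderate entries raise the price of their column. Large entries are erased, and $f$ absorbs their effect.

**Theorem 2.1.** *(a) Assume (2.2) and $m\ge Cm_1$, and fix $S\subset[N]$ with $|S|\le s$. With probability at least $1-\varepsilon$, program (2.7) gives $\|x-x^\#\|_2\le75\sqrt{p_*}\,\eta$ for all $x$ supported on $S$ and all admissible $e,\eta$.*

*(b) For $K\ge2$ there is a system satisfying (2.1) with the following property. If $m\le cm_1$, then for every decoder there is a fixed $s$-sparse unit vector $x$ such that, even without noise, $\mathbb P(\|x-x^\#\|_2\ge1/2)\ge2/5$.*

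For bounded systems, Candès and Plan [5] recover a fixed vector from $O(K^2s\ln N)$ samples. The ingredients of (2.7) have appeared separately: truncation of heavy-tailed entries in [7], an auxiliary variable for corrupted measurements in [10], and weights for unbounded systems in [17]. The weights in [17] dominate $\|\psi_j\|_\infty$, whereas ours are computed from the sample. Column normalization is another weighting of this kind; see [14, 19] for its use and [13] for its limits.

### 2.3 Uniform Recovery

We now consider ordinary $\ell_1$-minimization,
$$\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to}\quad\|Az-y\|_{(m)}\le\eta. \tag{2.8}$$

**Theorem 2.2.** *(a) Assume (2.2) and $m\ge Cm_3$. With probability at least $1-\varepsilon$, program (2.8) satisfies (2.4) with $D=50$.*

*(b) For $K\ge2$ and $D\ge1$ there is a system satisfying (2.1) such that, if $m\le cm_3$, then with probability at least $3/4$ no decoder satisfies (2.4).*

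*(c) Let $K\ge2$ and let $N$ be sufficiently large in terms of $p,K,s$. There are a system satisfying (2.1) and a fixed $s$-sparse vector such that, if $m\le c\Lambda N^{1/p}$, then with probability at least $3/4$ program (2.8) fails to recover this vector from exact data with $\eta=0$.*

For exactly sparse vectors and large $N$, program (2.7) does better.

**Theorem 2.3.** *(a) Assume (2.2) and $m\ge C\Lambda s\ln N/\ln s$. With probability at least $1-\varepsilon$, program (2.7) satisfies (2.3) with $D=75\sqrt{p_*}$. Hence $Cm_2$ samples suffice for one of the programs (2.7), (2.8).*

*(b) For $K\ge2$ and $D\ge1$ there is a system satisfying (2.1) such that, if $m\le cm_2$, then with probability at least $3/4$ no decoder satisfies (2.3).*

For bounded systems, (2.4) holds with $O(K^2s\ln^2(K^2s)\ln N)$ samples [3, 8]. For unitary matrices with entries of equal modulus, Burstein, Iosevich and Krause [4] recently obtained $O(s\ln s\ln(N/s))$, matching the lower bound of [1]. One can apply the bounded theory under (2.1) by discarding the points where some $\psi_j$ is large, but this costs $\Lambda N^{2/p}$ times logarithms. Lecué and Mendelson [11] discovered that finitely many moments do not protect (2.8) from failure, even for 1-sparse vectors. Theorem 2.2 gives the exact order of this effect.

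### 2.4 Legendre Polynomials

The powers of $N$ disappear when the functions have a common envelope.

**Theorem 2.4.** *Assume that $\nu(\max_j|\psi_j|>u)\le(K/u)^p$ for all $u>0$. If $m\ge Cm_1$, then with probability at least $1-\varepsilon$ program (2.8) satisfies (2.4) with $D=50$.*

Let $L_0,\dots,L_{N-1}$ be the Legendre polynomials, orthonormal for $d\nu=dt/2$ on $[-1,1]$. They satisfy $L_j(1)=\sqrt{2j+1}$ and the sharpened Bernstein inequality [12]
$$|L_j(t)|\le\frac2{\sqrt\pi}(1-t^2)^{-1/4}. \tag{2.9}$$
So Theorem 2.4 applies with $p=4$ and $K=2/\sqrt\pi$. This gives the first half of the next result.

**Theorem 2.5.** *For the Legendre system and uniformly distributed sampling points, $m\ge Cs^2\ln(N/s)$ implies that (2.8) satisfies (2.4) with $D=50$, with probability at least $1-\varepsilon$. For any $D\ge1$, if $m\le cs^2\ln(N/s)$, then with probability at least $3/4$ no decoder satisfies (2.3).*

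Rauhut and Ward [16] obtain near-linear scaling in $s$ by sampling from the Chebyshev measure. For uniform sampling, Tran and Webster [18] used the envelope (2.9) to prove a bound of order $s^2$ times logarithmic factors. Theorem 2.5 determines those factors.

## 3 Tools from Probability Theory

### 3.1 Maurey's Method and Change of Measure

Let
$$T=\{w\in\mathbb C^N:\|w\|_1\le1/2,\ \|w\|_2\le s^{-1/2}\},\qquad L=\ln(10N/s).$$
With $\|v\|_*=\|v\|_1/\sqrt s+\|v\|_2$ we have
$$\frac{v}{2\sqrt s\,\|v\|_*}\in T\qquad\text{for all }v\ne0. \tag{3.1}$$

Let $\mathcal A$ consist of $0$ and the $4N$ vectors $\pm\mathbf e_j,\pm i\mathbf e_j$. For $w\in T$ define a probability $\rho_w$ on $\mathcal A$ with mean $w$, as in [15, Lemma 8.3]. It gives mass $|\operatorname{Re}w_j|$ to $\operatorname{sgn}(\operatorname{Re}w_j)\mathbf e_j$, mass $|\operatorname{Im}w_j|$ to $i\operatorname{sgn}(\operatorname{Im}w_j)\mathbf e_j$, and the rest to $0$. We write $\mathbb E_w$ for expectation over $a=(a_1,\dots,a_k)$ with independent entries of law $\rho_w$.

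The next lemma is a standard PAC-Bayesian inequality. Such inequalities were combined with random sampling of convex combinations in [9], and applied to lower bounds for random matrices in [14].

**Lemma 3.1.** *Let $F:\mathcal A^k\times\mathcal D\to\mathbb R$ be bounded and measurable. With probability at least $1-\varepsilon$, for all $w\in T$,*
$$\mathbb E_w\Big[\int F(a,\cdot)\,d\nu_m-\int(e^{F(a,\cdot)}-1)\,d\nu\Big]\le\frac{kL+\ln(1/\varepsilon)}m.$$

*Proof.* Let $X(a)$ be $m$ times the bracket. Independence and $1+x\le e^x$ give $\mathbb Ee^{X(a)}\le1$. Let $\pi$ give mass $1/2$ to $0$ and $1/(8N)$ to each other element of $\mathcal A$. By Markov's inequality, $\sum_a\pi^{\otimes k}(a)e^{X(a)}\le1/\varepsilon$ with probability at least $1-\varepsilon$. On this event Jensen's inequality yields
$$\mathbb E_w\Big[X(a)-\ln\frac{\rho_w^{\otimes k}(a)}{\pi^{\otimes k}(a)}\Big]\le\ln(1/\varepsilon).$$
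By Jensen's inequality again, the expectation of the logarithm is at most
$$k\ln\sum_{b\in\mathcal A}\frac{\rho_w(b)^2}{\pi(b)}\le k\ln(2+8N\|w\|_2^2)\le kL.\qquad\square$$

### 3.2 Moments of Truncated Functions

Assume (2.2) and put
$$\phi_j=\kappa^{-1}\psi_j1_{\{|\psi_j|\le\kappa\}},\qquad h_j=\kappa^{-1}|\psi_j|1_{\{|\psi_j|>\kappa\}}.$$
Integration of the tail bound $\nu(|\psi_j|>u\kappa)\le\mu u^{-p}$ gives
$$\int|\phi_j|^{2p}d\nu\le2\mu,\qquad\int h_j^b1_{\{h_j>r\}}\,d\nu\le\frac p{p-b}\,\mu r^{b-p}\quad(0<b<p,\ r\ge1). \tag{3.2}$$
In this notation $H_j=n^{-1}\sum_\ell(h_j1_{\{h_j\le r\}})(t_\ell)$.

**Lemma 3.2.** *Let $r\ge2$ and $\vartheta=(\ln r)/(2r)$. Then*
$$\int\big(\exp(\vartheta h_j1_{\{h_j\le r\}})-1\big)\,d\nu\le6\vartheta\mu.$$

*Proof.* For $1\le x\le r$, convexity gives $e^{2\vartheta x}=r^{x/r}\le1+x\le2x$. Hence $e^{\vartheta x}-1\le\vartheta xe^{\vartheta x}\le\sqrt2\,\vartheta x^{3/2}$. The non-zero values of $h_j$ exceed $1$, and $\int h_j^{3/2}d\nu\le4\mu$ by (3.2). $\square$

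## 4 Proof of the Recovery Results

We assume (2.2) in this section. A bounded number of exceptional events of probability at most $\varepsilon$ will occur, which is harmless after decreasing $\varepsilon$.

### 4.1 The Main Lemma

For $w\in\mathbb C^N$ write $g_w=\sum_jw_j\phi_j$. Following Bourgain [2] and Haviv and Regev [8], we approximate $g_w$ level by level outside small exceptional sets. The moment bound makes the errors at the different levels decay geometrically, so that only one logarithm is needed.

**Lemma 4.1.** *If $n\ge CL$, then with probability at least $1-\varepsilon$,*
$$\|g_w\|_{L^2(\nu)}\le9\|g_w\|_{L^2(\nu_m)}+\sqrt\mu\qquad\text{for all }w\in T.$$

*Proof.* Apply Lemma 3.1 with $k=1$, $F=|g_{a_1}|^{2p}\in[0,1]$ and failure probability $\varepsilon/2$. Since $e^F-1\le2F$, (3.2) and the assumption on $n$ give
$$\mathbb E_w\int|g_{a_1}|^{2p}\,d(\nu+\nu_m)\le7\mu\qquad\text{for all }w\in T.$$
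For $a\in\mathcal A^k$ put $G_a=k^{-1}(g_{a_1}+\dots+g_{a_k})$. Symmetrization, Khintchine's inequality in $L^{2p}$ with constant $\sqrt{2p}$, and Jensen's inequality give, at each point of $\mathcal D$,
$$\mathbb E_w|G_a-g_w|^{2p}\le(8p/k)^p\,\mathbb E_w|g_{a_1}|^{2p}.$$
Consequently, for all $k$ and $\lambda>0$,
$$\mathbb E_w(\nu+\nu_m)(|G_a-g_w|>\lambda)\le7\mu\Big(\frac{8p}{k\lambda^2}\Big)^p. \tag{4.1}$$

Let $\theta=2p/(p+1)\in(1,2)$, so that $(2-\theta)p=\theta$. For $i\ge1$ set $\lambda_i=2^{-i}$ and $k_i=\lceil B\lambda_i^{-\theta}\rceil$, with $B\ge1$ to be chosen. At $(k_i,\lambda_i)$ the right-hand side of (4.1) is at most $7\mu(8p/B)^p\lambda_i^{-\theta}$.

For each $i$ apply Lemma 3.1 with $k=k_i$, $F=-1_{\{|G_a|>2\lambda_i\}}$ and failure probability $2^{-i-1}\varepsilon$. Since $i\le k_i\le2B\lambda_i^{-\theta}$, we obtain for all $i$ and $w\in T$
$$\mathbb E_w\nu_m(|G_a|>2\lambda_i)\ge\tfrac12\mathbb E_w\nu(|G_a|>2\lambda_i)-4B\lambda_i^{-\theta}\,\frac{L+\ln(2/\varepsilon)}m.$$
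Where $|G_a-g_w|\le\lambda_i$, the inequality $|g_w|>3\lambda_i$ implies $|G_a|>2\lambda_i$, which in turn implies $|g_w|>\lambda_i$. Together with (4.1) this gives
$$\nu_m(|g_w|>\lambda_i)\ge\tfrac12\nu(|g_w|>3\lambda_i)-\delta\mu\lambda_i^{-\theta},\qquad\delta=7\Big(\frac{8p}B\Big)^p+4B\,\frac{L+\ln(2/\varepsilon)}n.$$

Multiply by $\lambda_i^2$ and sum over $i$. For $0\le x\le1$ we have $x^2/3\le\sum_i\lambda_i^21_{\{x>\lambda_i\}}\le4x^2/3$. Therefore
$$\|g_w\|_{L^2(\nu)}^2\le72\|g_w\|_{L^2(\nu_m)}^2+54\,\delta\mu\sum_{i\ge1}\lambda_i^{2-\theta}.$$
The series converges. Choosing first $B$ and then $C$ large makes the last term at most $\mu$. $\square$

### 4.2 A Null Space Inequality

The following estimate for the matrix of small entries tolerates a perturbation $d$, which will account for the other entries.

**Proposition 4.2.** *On the event of Lemma 4.1, for all $v\in\mathbb C^N$, $d\in\mathbb C^m$ and $E\subset[m]$ with $|E|\le n$,*
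$$\|v\|_2\le10\|A^{(1)}v+d\|_{(m)}+\frac1{80\sqrt s}\Big(\|v\|_1+\frac{\|d_{E^c}\|_1}{\kappa n}\Big). \tag{4.2}$$

*Proof.* By (3.2) and (2.5), $\|\psi_j-\kappa\phi_j\|_{L^2}\le\sqrt{p_*\gamma/s}=10^{-3}/\sqrt s$. Orthonormality, Lemma 4.1 and (3.1) then give
$$\|v\|_2\le\kappa\|g_v\|_{L^2(\nu)}+10^{-3}\|v\|_1/\sqrt s\le9\|A^{(1)}v\|_{(m)}+3\cdot10^{-3}\|v\|_*.$$
The entries of $A^{(1)}v$ have modulus at most $M=\kappa\|v\|_1$. Hence
$$|(A^{(1)}v)_\ell|\le|(A^{(1)}v+d)_\ell|+\min\{|d_\ell|,M\}.$$
If $Y$ denotes the bracket in (4.2), then
$$\frac1m\sum_\ell\min\{|d_\ell|,M\}^2\le\frac{M^2n+M\|d_{E^c}\|_1}m\le\frac\gamma sY^2.$$
Combining these estimates gives $0.997\|v\|_2\le9\|A^{(1)}v+d\|_{(m)}+0.012\,Y/\sqrt s$, which implies (4.2). $\square$

### 4.3 Completing the Proof of Theorems 2.2(a) and 2.4

We treat three cases, each with its own value of $r$.

1. If $m\ge C\Lambda(N/s)^{1/(p-1)}$, take $r=2+(5p_*N/(\varepsilon s))^{1/(p-1)}$.
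2. If $m\ge C\Lambda N^{1/p}$, take $r=2+(N/\varepsilon)^{1/p}$.
3. Under the assumptions of Theorem 2.4, take $r=2+\varepsilon^{-1/p}$.

In the first two cases $L/\ln r$ is bounded in terms of $p$. By (2.5) we may therefore assume in all three that Lemma 4.1 applies, that $n\ge r$, and that $\vartheta n\ge L+\ln(1/\varepsilon)$.

*Moderate entries.* Apply Lemma 3.1 with $k=1$, taking $F(a,\cdot)=\vartheta h_j1_{\{h_j\le r\}}$ if $a$ is a non-zero multiple of $\mathbf e_j$, and $F(0,\cdot)=0$. By Lemma 3.2, $\sum_j|w_j|H_j\le7$ for all $w\in T$. Thus
$$\sum_jH_j|v_j|\le14\sqrt s\,\|v\|_*\qquad\text{for all }v. \tag{4.3}$$

*Large entries.* In case 1 take $E=\emptyset$ and put $H'_j=n^{-1}\sum_\ell(h_j1_{\{h_j>r\}})(t_\ell)$. By (3.2) and $n\ge r$,
$$\mathbb E(H_j')^2\le p_*r^{2-p}/n+4r^{2-2p}\le5p_*r^{1-p}\le\varepsilon s/N.$$
So with probability at least $1-\varepsilon$ we have $\|H'\|_2\le\sqrt s$, and then $\sum_jH_j'|v_j|\le\sqrt s\|v\|_2$ for all $v$.

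In cases 2 and 3 let $E$ be the set of rows containing an entry of modulus greater than $r\kappa$. Its expected size is at most $nNr^{-p}$ in case 2 and $nr^{-p}$ in case 3. Hence $|E|\le n$ with probability at least $1-\varepsilon$.

*Conclusion.* Apply (4.2) with $d=(A-A^{(1)})v$. In each case the bracket is at most $15\sqrt s\|v\|_*$, so
$$\|v\|_2\le10\|Av\|_{(m)}+\tfrac3{16}\|v\|_*\qquad\text{for all }v.$$
Let $x^\#$ solve (2.8) and put $v=x^\#-x$. Then $\|Av\|_{(m)}\le2\eta$. Splitting $\|x+v\|_1\le\|x\|_1$ over the $s$ largest entries of $x$ and the others gives $\|v\|_1\le2\sqrt s\|v\|_2+2\sigma_s(x)_1$. Therefore
$$\tfrac7{16}\|v\|_2\le20\eta+\tfrac38\sigma_s(x)_1/\sqrt s,$$
which implies (2.4) with $D=50$. $\square$

### 4.4 Completing the Proof of Theorems 2.1(a) and 2.3(a)

Now $r=3s$. Put $\omega_j=1+H_j$ and $\|v\|_\omega=\sum_j\omega_j|v_j|$. For $S\subset[N]$ let $E_S$ be the set of rows $\ell$ such that $h_j(t_\ell)>r$ for some $j\in S$.

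**Lemma 4.3.** *Assume (4.2) and*
$$\|\omega_S\|_2\le8\sqrt s,\qquad|E_S|\le n. \tag{4.4}$$
*Then (2.7) gives $\|x-x^\#\|_2\le75\sqrt{p_*}\,\eta$ for all $x$ supported on $S$.*

*Proof.* Write $E=E_S$. The vector $f_0=(A-A^{(r)})x$ is supported on $E$, and $(x,f_0)$ is feasible. Let $(x+v,f_0+u)$ be a minimizer. Then $\|A^{(r)}v+u\|_{(m)}\le2\eta$, and minimality gives
$$2\|v_{S^c}\|_\omega+\frac{\|u_{E^c}\|_1}{\kappa n}\le2\|v_S\|_\omega+\frac{\|u_E\|_1}{\kappa n}.$$
Since $|E|\le n$, definition (2.6) shows that $\|(A^{(r)}v)_E\|_1\le\kappa n\|v\|_\omega$. By the Cauchy–Schwarz inequality and (2.5),
$$\frac{\|u_E\|_1}{\kappa n}\le\|v\|_\omega+\frac{2\eta\sqrt{nm}}{\kappa n}=\|v\|_\omega+2\eta\sqrt{s/\gamma}.$$
It follows that
$$\|v\|_\omega+\frac{\|u_{E^c}\|_1}{\kappa n}\le4\|v_S\|_\omega+2\eta\sqrt{s/\gamma}\le32\sqrt s\|v\|_2+2\eta\sqrt{s/\gamma}.$$
The left-hand side dominates the bracket in (4.2) for $d=(A^{(r)}-A^{(1)})v+u$. Hence $\|v\|_2\le20\eta+\frac25\|v\|_2+25\sqrt{p_*}\,\eta$, and the claim follows. $\square$

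The hypotheses of both theorems imply $n\ge CL$, so it remains to verify (4.4).

*A fixed set $S$.* By (3.2), $\mathbb EH_j\le2$ and $\operatorname{Var}H_j\le p_*/n$. Outside an event of probability $p_*/n$ we thus have $\|H_S-\mathbb EH_S\|_2\le\sqrt s$, and so $\|\omega_S\|_2\le4\sqrt s$. The binomial variable $|E_S|$ has mean at most $nsr^{-p}\le n/9$. By Chebyshev's inequality it exceeds $n$ with probability at most $1/n$. This proves Theorem 2.1(a).

*All sets $S$.* Lemma 3.2 and Markov's inequality give $\mathbb P(H_j>7)\le e^{-\vartheta n}$. The variable $|E_{\{j\}}|$ is binomial with mean at most $nr^{-p}$, so Chernoff's bound gives
$$\mathbb P(|E_{\{j\}}|>n/s)\le(esr^{-p})^{n/s}\le r^{-n/s}\le e^{-\vartheta n}.$$
Thus (4.4) holds for all $|S|\le s$ outside an event of probability $2Ne^{-\vartheta n}$. Since $\vartheta=\ln(3s)/(6s)$, this is at most $\varepsilon$ when $n\ge Cs\ln N/\ln s$. Theorem 2.3(a) follows. $\square$

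## 5 Proof of the Lower Bounds

We describe systems by independent random variables, and $(\mathcal D,\nu)$ is their joint law. The symbols $\epsilon_j$ denote Rademacher variables.

### 5.1 A Sparse Function with Small Support

Let $K\ge2$ and put
$$\alpha=(K^2s/4)^{-p_*}=4^{p_*}/\Lambda\le1/s,\qquad\beta=(s\alpha)^{-1/2}\ge1.$$
Then $\alpha\beta^p=(K/2)^p$. Let $U$ take the value $0$ with probability $P_0=\alpha$, and each value $k\in[s-1]$ with probability $P_k=(1-\alpha)/(s-1)\ge1/s$. The functions
$$\psi_j=\frac{e^{2\pi ijU/s}}{\sqrt{sP_U}},\qquad j\in[s], \tag{5.1}$$
are orthonormal. They equal $\beta$ on $Z=\{U=0\}$ and have modulus at most $1$ elsewhere, so $\|\psi_j\|_{L^p}\le K/2+1\le K$. The unit vector $u=s^{-1/2}1_{[s]}$ satisfies
$$\sum_ju_j\psi_j=\alpha^{-1/2}1_Z.$$
Only the rows in $I=\{\ell:t_\ell\in Z\}$ detect this function, and $\mathbb E|I|=m\alpha$.

*Proof of Theorem 2.1(b).* Let $G=\lfloor N/s\rfloor\ge2$. Use the functions $\epsilon_g\psi_j$ with $g\in[G]$ and $j\in[s]$, and fill up to $N$ functions with further Rademacher variables. The functions $\alpha^{-1/2}\epsilon_g1_Z$ have orthonormal $s$-sparse coefficient vectors. Together they produce at most $2^{|I|}$ different data vectors.

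If $m\alpha\le\frac1{20}\log_2G$, then with probability at least $9/10$ we have $|I|<\frac12\log_2G$. As $|I|$ is an integer, this implies $2^{|I|}\le G/2$. The decoder then has error at least $1/2$ on at least half of the $G$ vectors. Averaging over $g$ proves the claim. $\square$

### 5.2 Cancelling the Samples

A column with a rare large entry behaves almost like a coordinate vector, as observed in [11]. We use such columns to cancel the few non-zero entries of $Au$.

**Lemma 5.1.** *Let $0<\tau\le1/2$, let $b,k,q$ be positive integers, and put $r=b/\tau$. Assume*
$$q\ge s/(2b),\qquad N\ge8q\tau^{-2}(4r^p)^k. \tag{5.2}$$
*Then (5.1) extends to an orthonormal system satisfying (2.1) with the following property. If $m\alpha\le bk/10$, then with probability at least $4/5$ there is a $bq$-sparse vector $z$, supported outside $[s]$, such that*
$$\|z\|_1\le\tau\sqrt s,\qquad\|A(u-z)\|_{(m)}\le6\tau. \tag{5.3}$$

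*Proof.* For $j>s$ let $B_j$ be independent events of probability $r^{-p}$, independent also of $U$ and of the signs. Put $\psi_j=r\beta\epsilon_j$ on $Z\cap B_j$ and $\psi_j=a\epsilon_j$ elsewhere. The first part has squared $L^2$-norm $r^{2-p}/s<1$, and $r\beta\ge1$. Hence some $a\in(0,1]$ normalizes $\psi_j$. The signs ensure orthogonality, and again $\|\psi_j\|_{L^p}\le K/2+1$.

With probability at least $9/10$ we have $|I|\le bk$. Condition on such an $I$ and split it into at most $b$ non-empty blocks of at most $k$ rows each. Let $I_j=\{\ell\in I:t_\ell\in B_j\}$. Say that column $j>s$ *fits* a block $J$ if $I_j=J$ and $\epsilon_j(t_\ell)=1$ for all $\ell\in J$. Since $br^{-p}\le1/2$, this has probability at least
$$(2r^p)^{-k}(1-r^{-p})^{bk}\ge(4r^p)^{-k}.$$
The number of columns fitting $J$ is thus binomial with mean at least $4q/\tau^2$. By Chebyshev's inequality it is smaller than $q$ with probability at most $\tau^2$. In that case call $J$ *unserved*.

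For each of the other blocks select the first $q$ fitting columns. Put $z_j=\sqrt s/(qr)$ on the selected columns and $z_j=0$ elsewhere. Then
$$\|z\|_1\le\tau\sqrt s,\qquad\|z\|_2^2\le bs/(qr^2)\le2\tau^2.$$
The large entries of the selected columns reproduce $Au$ exactly on the served blocks. Hence
$$(A(u-z))_\ell=\alpha^{-1/2}1_{\{\ell\text{ lies in an unserved block}\}}-a\sum_{j>s:\ \ell\notin I_j}z_j\epsilon_j(t_\ell).$$
The signs in the last sum played no part in the selection, so they are conditionally independent and symmetric. It follows that
$$\mathbb E\big[\|A(u-z)\|_{(m)}^2\,1_{\{|I|\le bk\}}\big]\le\frac{\tau^2\,\mathbb E|I|}{\alpha m}+2\tau^2=3\tau^2.$$
Markov's inequality finishes the proof. $\square$

*Proof of Theorems 2.2(b) and 2.3(b).* Take $\tau=1/(14D)$. We first check that (5.3) rules out the guarantees. Both $u-z$ and $0$ are compatible with $y=0$ and $\eta=6\tau$. So (2.4) would give $1\le\|u-z\|_2\le13D\tau$, which is false. If $z$ is $s$-sparse, the pair $u,z$ with $y=Au$ contradicts (2.3) in the same way. It remains to choose the parameters.

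Let $b_0=c_0\min\{(N/s)^{1/(p-1)},N^{1/p}\}$, with $c_0=c_0(p,\tau)\le1$ small, and assume $m\alpha\le b_0/20$. If $b_0<1$, extend (5.1) by Rademacher variables. Then $I=\emptyset$ with probability at least $19/20$, and $z=0$ works. Otherwise take
$$k=1,\qquad b=\lfloor b_0\rfloor,\qquad q=\max\{1,\lfloor s/b\rfloor\}.$$
Then (5.2) holds, because
$$8q\tau^{-2}\cdot4r^p\le32\tau^{-p-2}(sb^{p-1}+b^p)\le N$$
for small $c_0$. This proves Theorem 2.2(b).

Since $\min\{(N/s)^{1/(p-1)},s\}\le N^{1/p}$, the same argument applies with $b_0=c_0\min\{(N/s)^{1/(p-1)},s\}$. Now $bq\le s$, so $z$ is $s$-sparse. Put $R=4(s/\tau)^p$. If $N\le R^3$, then $\ln N/\ln s$ is bounded in terms of $p$ and $D$, and Theorem 2.3(b) follows.

If $N>R^3$, take $b=s$, $q=1$ and $k=\lfloor\ln N/\ln R\rfloor-1$. Then (5.2) holds because $8\tau^{-2}\le R$. The vector $z$ is $s$-sparse, and $bk\ge cs\ln N/\ln s$. This completes the proof. $\square$

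### 5.3 Failure of $\ell_1$-minimization without Noise

*Proof of Theorem 2.2(c).* Let $M=\lfloor N/4\rfloor$ and $r=M^{1/p}$, and let $V$ be uniform on $[M]$. We add to (5.1) two families of $M$ functions, each function with its own Rademacher sign. The $i$th function of the first family has modulus $r\beta$ on $Z\cap\{V=i\}$. That of the second has modulus $r$ on $\{V=i\}$. Elsewhere each has the constant modulus, at most $1$, that normalizes it. After filling up with Rademacher variables, (2.1) holds as before.

Assume $m\alpha\le r/40$, and let $N\to\infty$ with $p,K,s$ fixed. Then $m=O(r)=o(\sqrt M)$. With probability at least $9/10-o(1)$, the values $V(t_\ell)$ are distinct and $|I|\le r/4$. Condition on such values of $U$ and $V$.

For each $\ell\in I$ give column $V(t_\ell)$ of the first family the coefficient $\pm\sqrt s/r$, with the sign chosen so that its large entry reproduces $(Au)_\ell$. The resulting vector $z$ has $\|z\|_1\le\sqrt s/4$. As in Lemma 5.1,
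$$\mathbb E\|A(u-z)\|_2^2\le m\|z\|_2^2\le ms/(4r)=O(1).$$

The columns $V(t_1),\dots,V(t_m)$ of the second family form a square matrix $r\Delta+aW$. Here $\Delta$ is a diagonal sign matrix, $a\le1$, and $W$ has zero diagonal and independent signs elsewhere. Since $\mathbb E\operatorname{Tr}(WW^*)^2\le2m^3=o(r^4)$, we have $\|W\|_{2\to2}\le r/2$ with probability tending to $1$. In that case $A(u-z)=Az'$ for a vector $z'$ with
$$\|z'\|_1\le2\sqrt m\,\|A(u-z)\|_2/r,$$
and this bound tends to $0$ in probability. For large $N$ we therefore have, with probability at least $3/4$, both $A(z+z')=Au$ and $\|z+z'\|_1<\sqrt s=\|u\|_1$. $\square$

### 5.4 The Legendre System

*Proof of the lower bound in Theorem 2.5.* Let $d=\lceil s/2\rceil$ and $G=\lfloor N/s\rfloor$, and write $t=\cos\varphi$ with $0\le\varphi\le\pi$. The Fejér kernel
$$Q(t)=\Big(\frac{\sin(d\varphi/2)}{d\sin(\varphi/2)}\Big)^2$$
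is a polynomial of degree $d-1$ in $t$, with $Q(1)=1$ and $0\le Q\le\min\{1,\pi^2/(d\varphi)^2\}$.

For $0\le g<G$ put $j=gs+d-1$ and $f_g=\sqrt s\,QL_j$. By orthogonality, its Legendre coefficient vector $x_g$ is supported on $[j-d+1,j+d-1]$. So the $x_g$ are $s$-sparse with disjoint supports. Moreover $\|x_g\|_2\ge1$, because
$$\sqrt{s(2j+1)}=f_g(1)\le\|x_g\|_2\sqrt{(2d-1)(2j+1)}.$$

By (2.9), all $|f_g|^2$ are bounded by the function $\Phi$ with $\Phi\,d\nu=(2s/\pi)Q^2d\varphi$. For $R>0$, direct integration gives
$$\int\Phi\,d\nu\le6,\qquad\int_{\varphi>R/d}\Phi\,d\nu\le42R^{-3},\qquad\nu(\varphi\le R/d)\le R^2/s^2.$$
Take $\tau=1/(7D)$ and choose $R$ with $504R^{-3}=\tau^2$. Let $I$ now be the set of rows with $\varphi\le R/d$. By Markov's inequality, with probability at least $3/4$,
$$\int\Phi\,d\nu_m\le72,\qquad\int_{\varphi>R/d}\Phi\,d\nu_m\le\tau^2,\qquad|I|\le12mR^2/s^2.$$

The $G$ vectors $m^{-1/2}(Ax_g)_I$ lie in the ball of radius $9$ in $\mathbb R^I$. A $\tau$-separated subset of this ball has at most $(1+18/\tau)^{|I|}$ elements, which is less than $G$ when $m\le cs^2\ln(N/s)$. So two of these vectors are within distance $\tau$. Adding the rows outside $I$ gives $\|A(x_g-x_{g'})\|_{(m)}\le3\tau$ for some $g\ne g'$. Now (2.3) would imply $\sqrt2\le\|x_g-x_{g'}\|_2\le6D\tau$, a contradiction. $\square$

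### 5.5 Notes

The lower bounds in Theorems 2.2(b), 2.3(b) and 2.5 use robustness to noise. We have not determined the number of samples needed for mere injectivity of $A$ on $s$-sparse vectors. Our results place its worst-case order between $m_1$ and $m_2$. Likewise, Theorem 2.2(c) settles noiseless $\ell_1$-minimization only for large $N$. We have not optimized the dependence of the constants on $p$ and $\varepsilon$.
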